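# Factor Graph Grammars Are Complete for Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A factor graph grammar (FGG) whose rules have at most $k+1$ nodes supports inference in time proportional to $m^{k+1}$, where $m$ is the domain size. We prove a converse. Suppose that a dynamic program of any design computes the sum–product of a weighted set of factor graphs of size $n$, using $\mathrm{poly}(n)\,m^e$ additions and multiplications. If each variable is introduced by exactly one factor, as in a Bayesian network, then the set is generated by a FGG with $\mathrm{poly}(n)$ rules of at most $\lfloor e\rfloor$ nodes each. The weights are exact for connected graphs of bounded degree and for untied models, and correct to any inverse-polynomial relative error in general. For the max–product we prove an exact converse with no condition on the graphs. The best exponent in these settings is therefore an integer, and FGG inference attains it. This exponent is not determined by treewidth: it can be arbitrarily large when every graph is a union of chains.

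## 1 Introduction

Many probability models do not have one fixed graph. A hidden Markov model (HMM) has a chain for each length, and a probabilistic context-free grammar (PCFG) has exponentially many trees. Inference in such models is done by dynamic programming, and the first dynamic program found for a model is often not the fastest (Eisner and Satta, 1999).

Chiang and Riley (2020) introduced factor graph grammars as a common language for these models, together with a single inference algorithm. They converted four earlier formalisms into FGGs, and Chiang et al. (2023) did the same for a class of recursive probabilistic programs. They also proposed speeding up inference by rewriting the grammar, as is done for weighted logic programs (Eisner and Blatz, 2007; Gildea, 2011; Vieira et al., 2021). Two questions remain. Could a model have an efficient dynamic program but no small FGG? And could some dynamic program beat every rewriting of the grammar?

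The answer is known for one fixed graph: its monotone circuit complexity is $\Theta(m^{\mathrm{tw}+1})$, where tw is its treewidth (Komarath et al., 2020; see also Fan et al., 2024). For growing sets of graphs, Dawar et al. (2025) and Dwivedi et al. (2026) show that *symmetric* circuits of polynomial orbit size compute exactly the linear combinations of homomorphism polynomials of bounded treewidth. Our questions concern exponentially many graphs and programs with no symmetry. They also ask for a small grammar, which bounded treewidth does not provide.

We show that an arbitrary dynamic program, given at just one sufficiently large domain size, can be turned into a FGG that works for all domains. There are three main results:

- For the sum–product, a program with somewhat fewer than $m^{k+2}$ operations yields a small FGG with $k+1$ nodes per rule. The FGG generates exactly the right graphs, with weights that are nearly right in general and exactly right in two broad cases (§3).
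- For the max–product, such a program yields an exactly equivalent FGG, for every finite model (§4).
- The optimal exponent of $m$ is therefore the least possible number of nodes per rule. It can exceed the treewidth by any amount (§5).

All of these results concern programs without subtraction or division, and all are unconditional.

## 2 Background

We define models (§2.1), grammars (§2.2) and programs (§2.3). We write $[m]=\{1,\dots,m\}$, and $\log$ has base 2.

### 2.1 Models

Fix a finite set $L$ of edge labels, each with an arity. A *graph* is a finite hypergraph without isolated nodes, in which each edge $e$ has a label $\mathit{lab}(e)\in L$ and a sequence $\mathit{att}(e)$ of endpoints of the appropriate length. An edge together with one of its positions is a *tentacle*. All variables share one domain; smaller domains are obtained by setting table entries to zero.

The *size* of a graph is its number of edges plus its number of tentacles. If $|L|\le n$, a graph of size at most $n$ can be written with at most $n$ labels and node names. So there are at most
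$$N=(2n+1)^n$$
such graphs, even counting the ways to name their nodes in $[n]$.

**Definition 1.** A *model* $\mu$ gives each graph $H$, up to isomorphism, a weight $\mu(H)\ge0$. The graphs *of* $\mu$ are those with positive weight. The restriction of $\mu$ to graphs of size at most $n$ is $\mu_{\le n}$. *Tables* $F$ over a finite domain $\Omega$ give each label $a$ of arity $r$ a function $F_a:\Omega^r\to\mathbb R_{\ge0}$. For an assignment $\xi$ of values to the nodes of $H$, let
$$\xi(H)=\prod_{e}F_{\mathit{lab}(e)}(\xi(\mathit{att}(e))).$$
The *sum–product* of $\mu$ and, if $\mu$ has finitely many graphs, its *max–product* are
$$Z_\mu(F)=\sum_{H}\sum_\xi\mu(H)\,\xi(H),\qquad M_\mu(F)=\max_{H}\max_\xi\,\mu(H)\,\xi(H).$$

We often treat the table entries as indeterminates. Then $\xi(H)$ is a monomial and $Z_\mu$ is a formal power series.

### 2.2 Factor graph grammars

A FGG rule replaces a nonterminal edge with a graph fragment, identifying the endpoints of the edge with the distinct *external* nodes of the fragment. Rules carry positive weights, which can be viewed as constant factors with no endpoints. Unspecified weights are 1. The weight of a derivation is the product of its rule weights.

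**Definition 2.** A FGG $G$ has *width* $k$ if each right-hand side has at most $k+1$ nodes. It is *binary* if each right-hand side has either a single terminal edge, or at most two edges, all nonterminal. We write $|G|$ for its number of rules and $\mu_G(H)$ for the total weight of the derivations of $H$. Its max–product $M_G$ is the maximum over derivations and assignments.

The equations of Chiang and Riley (2020, §5.1) for a binary FGG of width $k$ have total size $O(|G|m^{k+1})$ over a domain of size $m$. They are acyclic if $G$ is nonrecursive.

In our constructions, nodes of rules are named by values in $[m]$. Each nonterminal mentions a set $\sigma\subseteq[m]$, which names its endpoints in increasing order. A right-hand side has one node for each value it mentions, and that node is external iff the left-hand side also mentions it. Each derived graph thus comes with a *valuation* $\nu$ from its nodes to $[m]$. Distinct nodes may have the same value. The names have no effect on inference with the grammar.

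### 2.3 Programs

**Definition 3.** A *program* over $[m]$ is a finite set of *gates*, one of which is the *output*. Each gate $g$ has one equation, of the form
$$g=F_a(i_1,\dots,i_r),\qquad g=\gamma,\qquad g=h+h',\qquad\text{or}\qquad g=h\cdot h',$$
where $i_1,\dots,i_r\in[m]$, $\gamma>0$, and $h,h'$ are gates. Gates of the first two kinds are *leaves*. Cycles are allowed.

A *parse tree* of $g$ is a finite tree formed by unfolding $g$, keeping one operand of each sum and both operands of each product. It is *full* if $g$ is the output. Its *term* is the product of its leaves, with coefficient $\mathit{coef}(T)$ and monomial $\mathit{mon}(T)$. The program *computes* $Z_\mu$ if the terms of its full parse trees sum to the series $Z_\mu$. An acyclic program *computes* $M_\mu$ if, with $+$ read as $\max$, it outputs $M_\mu(F)$ for all $F$.

Programs are just monotone systems of polynomial equations. Acyclic programs are monotone circuits, the usual model of dynamic programming (Jerrum and Snir, 1982; Jukna, 2015). They include grounded semiring parsers (Goodman, 1999). An acyclic program computes $Z_\mu$ for a finite model iff it gives the right number on all tables. A program is free to order, hash or partition the values, and to treat each one differently.

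**Definition 4.** Given $k\ge0$, $n\ge2$ and $0<\varepsilon\le\frac12$, a program over $[m]$ with $s$ gates is *$k$-small* if $m\ge2$ and
$$m\ge\Lambda,\qquad s\le m^{k+2}/\Lambda,\qquad\text{where }\Lambda=(\varepsilon^{-1}n\log m)^c.$$

Here $c$ is a sufficiently large constant depending only on $k$ and, in Theorem 7(a), on $\Delta$. It is chosen so that $\Lambda$ exceeds each of the finitely many polynomials in $n$, $1/\varepsilon$ and $\log m$ that arise below. Throughout, $d=k+1$, and hidden constants may depend on $k$.

## 3 Sum–Product

When a value occurs twice in a monomial, the two occurrences may come from one variable, or from two variables that happen to agree. The following condition lets us recognize the monomials in which no two variables agree.

**Definition 5.** A model is *headed* if some positions of each label can be designated as *heads* so that, in every graph of the model, every node is attached to exactly one head tentacle.

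**Example 6.** Any set of Bayesian networks is headed: the head of $p(y\mid x_1,\dots,x_r)$ is $y$. The HMM and PCFG grammars of Chiang and Riley are headed as well. Any model becomes headed when a unary factor with a new label is attached to every node.

**Theorem 7.** *Let $\mu$ be a headed model, possibly infinite, with $|L|\le n$. If a $k$-small program computes $Z_\mu$, then there is a binary FGG $G$ of width $k$, with at most $m^{k+2}$ rules, such that for every graph $H$,*
$$(1-\varepsilon)\,\mu_{\le n}(H)\le\mu_G(H)\le(1+\varepsilon)\,\mu_{\le n}(H).$$
*If the program is acyclic, $G$ is nonrecursive. Moreover, we can have $\mu_G=\mu_{\le n}$ in either of these cases:*

*(a) Every graph of $\mu$ is connected, has at least one node, and has all degrees and arities at most $\Delta$.*

*(b) The model is* untied: *no label with a head occurs twice in one graph.*

The conclusion concerns graphs and their weights, so $G$ is correct over every domain, including continuous ones. The proof occupies §§3.1–3.3.

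### 3.1 From gates to nonterminals

Delete the gates that occur in no full parse tree, and ignore any operand of a sum that has been deleted. Since there is no cancellation, every full parse tree has a monomial $\xi(H)$ with $\mu(H)>0$. Hence:

> (∗) Every value that occurs in a full parse tree occurs there in a head position.

Call a full parse tree *simple* if no value occurs in two head positions. For each gate $g$, let $K_g$ be the set of values that occur in *every* full parse tree containing $g$. We use subtree exchange, in the manner of Jerrum and Snir (1982) and Komarath et al. (2020), to show that $K_g$ separates a gate from its context.

**Proposition 8.** *Let $U$ be a subtree, rooted at gate $g$, of a simple parse tree. Every value that occurs both inside and outside $U$ belongs to $K_g$.*

*Proof.* Write the tree as $O[U]$, and let $i$ be such a value. Its unique head occurrence lies in $U$ or in $O$.

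Suppose it lies in $U$. For any parse tree $U'$ of $g$, the tree $O[U']$ is full and contains $i$, but $O$ has no head occurrence of $i$. By (∗), $U'$ contains $i$.

Suppose it lies in $O$. For any context $O'$ of $g$, the tree $O'[U]$ is full and contains $i$, but $U$ has no head occurrence of $i$. By (∗), $O'$ contains $i$.

In both cases, every full tree $O'[U']$ contains $i$. ∎

Call $W\subseteq[m]$ *narrow* if $K_g\subseteq W$ implies $|K_g|\le d$ for all $g$. For narrow $W$, we define a grammar $G_W$. Besides the start symbol $S$, it has a nonterminal $[g,\sigma,z]$ whenever $\sigma\subseteq K_g\subseteq W$ and $0\le z\le n$. The counter $z$ records size. The rules are all those of the following forms whose nonterminals exist:

- For $g=F_a(i_1,\dots,i_r)$, the nonterminal $[g,\{i_1,\dots,i_r\},1+r]$ rewrites to an edge labeled $a$ with endpoints $i_1\cdots i_r$.
- For $g=\gamma$, the nonterminal $[g,\emptyset,0]$ rewrites to the empty graph with weight $\gamma$.
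- For $g=h\cdot h'$, we have $[g,\sigma\cup\sigma',z+z']\to[h,\sigma,z]\;[h',\sigma',z']$.
- For each of the two operands $h$ of a sum $g$, we have $[g,\sigma\cap K_g,z]\to[h,\sigma,z]$.
- For the output $g$, we have $S\to[g,\sigma,z]$.

This grammar is binary, has width $k$, and has $O(sn^2)$ rules. It is nonrecursive if the program is acyclic.

Its derivations correspond one-to-one, preserving weights, to the full parse trees of size at most $n$ whose values lie in $W$. Indeed, every gate of such a tree has $K_g\subseteq W$, and the annotations $\sigma$ and $z$ are determined from the bottom up. They satisfy $\sigma\subseteq K_g$, because the values of a leaf $g$ lie in $K_g$, and $K_h\cup K_{h'}\subseteq K_g$ when $g=h\cdot h'$. Conversely, each leaf used in a derivation has its values in $K_g\subseteq W$.

The derived graph has one edge for each table leaf of the tree, and each of its nodes is attached to some edge. In general it need not be a graph of $\mu$. Simple trees, however, behave correctly. For a simple tree $T$, let $H_T$ be the graph with one node for each value in $T$ and one edge for each table leaf.

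**Proposition 9.** *A derivation of $G_W$ whose parse tree $T$ is simple derives $H_T$. Moreover, for every graph $H$ and every nonnegative function $f$ on monomials,*
$$\sum_{T\text{ simple},\ H_T\cong H}\mathit{coef}(T)\,f(\mathit{mon}(T))\;=\;\mu(H)\sum_{\xi\text{ injective}}f(\xi(H)).\tag{1}$$

*Proof.* By induction, the set $\sigma$ at a subtree $U$ contains every value occurring both inside and outside $U$. This is immediate at leaves and products, and at sums it follows from Proposition 8. So if a value occurs in two leaves, its nodes stay external up to the lowest common ancestor of those leaves, where they are identified. The derived graph therefore has exactly one node for each value.

Because $\mu$ is headed, an assignment $\xi$ to one of its graphs repeats no value in head position iff $\xi$ is injective. In that case the monomial determines the graph up to isomorphism. Comparing the coefficients of these monomials in the program and in $Z_\mu$ gives (1). ∎

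It remains to discard the trees that are not simple. A grammar cannot afford to remember which values it has used. We instead impose stronger conditions that are cheap to check, and make sure that every graph keeps the right share of its weight.

### 3.2 Arbitrary headed models

Set
$$R=\lceil8\varepsilon^{-2}\ln(4N)\rceil,\qquad u=\lceil\varepsilon^{-1}\log(12NR)\rceil,\qquad\theta=u^2n^2/m.$$
Both $R$ and $u$ are polynomial in $n/\varepsilon$, so $n\theta\le1$. In the spirit of color-coding (Alon et al., 1995), form disjoint random blocks $W_1,\dots,W_n$. Independently, each value joins each particular block with probability $\theta$, and otherwise joins none. Let $W$ be their union. Then
$$\Pr[W\text{ is not narrow}]\le s(n\theta)^{d+1}\le\frac{(u^2n^3)^{d+1}}{\Lambda}\le\frac1{4R}.\tag{2}$$

Say that a full parse tree *fits* if, reading from left to right, its $l$th head position holds a value in $W_l$, for every $l$. A tree that fits is simple, and by (∗) all its values lie in $W$.

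For narrow $W$, refine $G_W$ to keep just the trees that fit. Each nonterminal gains a pair $0\le x\le y\le n$, meaning that its subtree contains heads number $x+1,\dots,y$. Products concatenate these intervals, sums copy them, and leaves check the number and blocks of their heads. Start rules require a pair $(0,j)$ and have weight $1/((m)_j\theta^j)$, where $(m)_j=m(m-1)\cdots(m-j+1)$. By Proposition 9, this grammar generates only graphs of $\mu_{\le n}$.

Fix a graph $H$ of $\mu_{\le n}$, with $j$ nodes. By (1), the simple trees with $H_T\cong H$ and any given set of $j$ values have total coefficient $j!\,\mu(H)$. Draw a simple tree $T$ with $H_T\cong H$, with probability proportional to its coefficient. The normalizer is $(m)_j\,\mu(H)$, and *the set of values of $T$ is uniformly distributed*. The order in which they appear may be arbitrary. The refined grammar gives $H$ the weight $\mu(H)X_H$, where
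$$X_H=\theta^{-j}\Pr\nolimits_T[T\text{ fits}].$$
This quantity is defined for every choice of blocks, narrow or not. Each $T$ fits with probability $\theta^j$, so $\mathbb E X_H=1$.

To bound the $u$th moment, draw $u$ such trees independently, with value sets $V_1,\dots,V_u$. Given the trees, they all fit with probability at most $\theta^{|V_1\cup\dots\cup V_u|}$. Writing $B_i=V_1\cup\dots\cup V_{i-1}$, we get
$$\mathbb E X_H^u\le\mathbb E\prod_{i=1}^u\theta^{-|V_i\cap B_i|}.$$
Condition on $V_1,\dots,V_{i-1}$. Since $V_i$ is uniform and $|B_i|\le un$,
$$\mathbb E\,\theta^{-|V_i\cap B_i|}\le\sum_{I\subseteq B_i}\theta^{-|I|}\Pr[I\subseteq V_i]\le\Bigl(1+\frac n{\theta m}\Bigr)^{un}\le\exp(1/u).$$
Hence $\mathbb E X_H^u\le3$. As $u\ge2$, also $\mathbb E X_H^2\le3$.

Now choose the blocks $R$ times independently, and let $\bar X_H$ be the average of the $R$ copies of $X_H$. For each copy, Markov's inequality and $1+\varepsilon\ge2^\varepsilon$ give
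$$\Pr[X_H>1+\varepsilon]\le3\cdot2^{-\varepsilon u}\le\frac1{4NR}.\tag{3}$$
For $\lambda=\varepsilon/4$, we have $\mathbb E\exp(-\lambda X_H)\le1-\lambda+\frac32\lambda^2\le\exp(-\lambda+2\lambda^2)$. Therefore
$$\Pr[\bar X_H<1-\varepsilon]\le\exp\bigl(R(2\lambda^2-\lambda\varepsilon)\bigr)=\exp(-R\varepsilon^2/8)\le\frac1{4N}.\tag{4}$$

Sum (2), (3) and (4) over the $R$ copies and the at most $N$ graphs, as applicable. With probability at least $1/4$, all $R$ sets are narrow and every $\bar X_H$ lies in $[1-\varepsilon,1+\varepsilon]$. Fix such an outcome. Let $G$ be the union of the $R$ grammars, sharing only the start symbol, with start weights divided by $R$. Then $\mu_G(H)=\mu(H)\bar X_H$ for every graph of $\mu_{\le n}$, and $G$ has $O(Rsn^5)$ rules, which is at most $m^{k+2}$. This proves the first part of Theorem 7.

### 3.3 Exact weights

A uniformly random set of $w\le n^3$ values fails to be narrow with probability at most $s(w/m)^{d+1}<1$. So narrow sets of all these sizes exist.

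In case (b), the labels of arity less than $n$ have at most $n^2$ head positions in total. Identify these positions with the elements of a narrow set $W$. In $G_W$, keep a leaf rule only if each of its head positions holds its own element of $W$. Every remaining parse tree has the same labels as some graph of $\mu$, so it repeats no label with a head. It is therefore simple. Every graph of $\mu_{\le n}$ has exactly one assignment meeting the restriction, and that assignment is injective. By Proposition 9, the grammar generates exactly $\mu_{\le n}$.

In case (a), we give the nodes distinct addresses using a spanning tree. See Appendix A, which completes the proof of Theorem 7. ∎

**Example 10.** Headedness cannot simply be dropped. Hrubeš (2020) proved that if a polynomial $P$ of degree $r$ in $t$ variables has an arithmetic circuit of size $s$, then for some $\eta>0$, the polynomial $(1+\sum_i x_i)^r+\eta P$ has a monotone circuit of size $O(sr^2+t\log t)$. By Strassen's algorithm (1969), for each $m$ there is thus an $\eta>0$ for which
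$$\Bigl(1+\sum_{i,j}F(i,j)\Bigr)^3+\eta\operatorname{tr}(F^3)$$
has a program with $O(m^{2.81})$ gates. For large $m$ this program is 1-small. It computes the sum–product of a model whose graphs are the triangle and the unions of at most three disjoint edges. No FGG of width 1 generates a triangle, which has treewidth 2.

## 4 Max–Product

A max–product program may omit terms that never win and may add others that never win. Equation (1) is then unavailable. On the other hand, a grammar needs only one good derivation for each winning term, and this leads to an exact result for all finite models.

**Theorem 11.** *Let $\mu$ be any model whose graphs have size at most $n$, with $|L|\le n$. Suppose that an acyclic program computes $M_\mu$ and is $k$-small with $\varepsilon=\frac12$. Then there is a nonrecursive binary FGG $G$ of width $k$, with at most $m^{2k+3}$ rules, such that $M_G=M_\mu$ over every finite domain.*

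For tables $F$ over $\Omega$ and a map $\chi:[m]\to\Omega$, define $F^\chi_a(i_1,\dots,i_r)=F_a(\chi(i_1),\dots,\chi(i_r))$. Composing assignments with $\chi$ shows that $M_\mu(F^\chi)\le M_\mu(F)$, and likewise for any grammar.

### 4.1 The grammar

Let $W_1,\dots,W_n$ be a partition of $[m]$, to be chosen later. The nonterminals are $[g,\sigma,x,y]$, where $g$ is a gate, $\sigma\subseteq[m]$, $|\sigma|\le d$, and $0\le x\le y\le n$. The start symbol is $[\mathrm{output},\emptyset,0,n]$. The rules are:

- For a leaf $g$ whose set of values is $\sigma$, each $[g,\sigma,x,y]$ rewrites to the corresponding edge or weighted empty graph.
- For each operand $h$ of a sum $g$, we have $[g,\sigma,x,y]\to[h,\sigma,x,y]$.
- For $g=h\cdot h'$, we have $[g,\sigma\cup\sigma',x,z]\to[h,\sigma,x,y]\;[h',\sigma',y,z]$.
- For nonempty $\tau\subseteq W_y\setminus\sigma$, we have $[g,\sigma,x,y]\to[g,\sigma\cup\tau,x,y-1]$.

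This grammar is binary and nonrecursive, and has width $k$. It has $O(sm^dn^3)$ rules, which is at most $m^{2k+3}$.

Every node is created by a rule of the last kind. A derivation from $[g,\sigma,x,y]$ uses only the blocks $W_{x+1},\dots,W_y$ for this purpose, each at most once. So the valuation $\nu$ of a derived graph is injective, and every assignment to that graph has the form $\chi\circ\nu$. Its weight under $F$ is the value under $F^\chi$ of the underlying parse tree, which is at most $M_\mu(F^\chi)\le M_\mu(F)$. Thus $M_G\le M_\mu$ for every partition.

### 4.2 Essential terms

Work over $[m]$. Call a term *essential* if it equals $M_\mu$ on a nonempty open set of positive tables. Any finite collection of distinct terms takes distinct values on a dense open set. It follows that an essential term occurs in every expression of $M_\mu$ as a maximum of finitely many terms. By continuity, $M_\mu$ is also the maximum of its essential terms.

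In particular, each essential term has size at most $n$ and is the term of a full parse tree. Permuting $[m]$ preserves $M_\mu$, and so preserves essential terms. Let $\mathcal E$ be the set of essential terms whose values lie in $[n]$. Then $|\mathcal E|\le N$, and every essential term is a renaming of a member of $\mathcal E$.

Let $\kappa:[m]\to[n]$ be reduction modulo $n$. *Folding* a term means applying $\kappa$ to all its values. A *section* is a map $\varphi:[n]\to[m]$ with $\kappa\circ\varphi$ the identity. For a uniformly random section and any set $\sigma$,
$$\Pr[\sigma\subseteq\operatorname{im}\varphi]\le(2n/m)^{|\sigma|}.\tag{5}$$

Fix $E\in\mathcal E$. Choose positive tables $F$ with $E(F)=M_\mu(F)$ at which the distinct folded terms of all parse trees, of all gates, take distinct values. Evaluate the program on $F^\kappa$. Call an operand of a sum *tight* if it attains the maximum, and a parse tree *tight* if it uses only tight operands. Since all values are positive, a parse tree is tight iff it attains the value of its root gate. By the choice of $F$, all tight trees of $g$ have the same folded term, which we call $E_g$.

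For each section $\varphi$, the renamed term $\varphi(E)$ is essential, so it is the term of a full parse tree $T_\varphi$. The value of this tree under $F^\kappa$ is $E(F)=M_\mu(F)\ge M_\mu(F^\kappa)$. Hence $T_\varphi$ is tight, and $E_{\mathrm{output}}=E$.

### 4.3 Supports

A *sunflower* with core $\sigma$ is a family of sets $\sigma\cup\tau_1,\dots,\sigma\cup\tau_p$ whose *petals* $\tau_i$ are disjoint from $\sigma$ and from each other. Every family of more than $d!(p-1)^d$ sets, each with at most $d$ elements, contains a sunflower with $p$ petals (Erdős and Rado, 1960). Replacing sunflowers by their cores is the method of Razborov (1985) and Alon and Boppana (1987). We use it to extract a narrow computation from a circuit, a goal shared with lifting theorems (Garg et al., 2018).

Set
$$p=\lceil n^d\ln(2nNs(m+1)^d)\rceil,\qquad Q=d!\,p^d.$$
Both are polynomial in $n\log m$. With $E$ still fixed, define the *supports* of the gates to be the smallest families of sets of at most $d$ values such that:

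1. The set of values of a leaf is a support of it, if it has at most $d$ elements.
2. A support of a tight operand of a sum is a support of the sum.
3. A union of supports of the two operands of a product is a support of the product, if it has at most $d$ elements.
4. The core of a sunflower of $p$ supports of $g$, with nonempty petals, is a support of $g$.

**Proposition 12.** *The empty set is a support of the output.*

*Proof.* Each gate has at most $Q$ inclusion-minimal supports. Otherwise $p$ of them would form a sunflower. Its petals would be nonempty, so its core would be a smaller support.

Call a section *bad* if its image contains a set of more than $d$ values that is either the value set of a leaf, or a union of minimal supports of the two operands of a product. By (5), a random section is bad with probability at most $sQ^2(2n/m)^{d+1}<1/2$.

If $\varphi$ is not bad, induction on $T_\varphi$ using clauses 1–3 shows that each of its gates has a support, and hence a minimal support, inside $\operatorname{im}\varphi$. So with probability more than $1/2$, the image of $\varphi$ contains a minimal support of the output. If all these supports were nonempty, (5) would bound that probability by $2nQ/m\le1/2$. ∎

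We can now choose the partition. For every $E\in\mathcal E$ and every pair $(g,\sigma)$ to which clause 4 applies, fix one such sunflower. There are at most $Ns(m+1)^d$ of them. Assign values to the $n$ blocks independently and uniformly. A given block contains no whole petal of a given sunflower with probability at most $(1-n^{-d})^p$. By the choice of $p$ and a union bound, there is a partition in which *every fixed sunflower has a petal inside every block*. Use this partition for $G$.

Fix $E$ again, and let $t_g$ be the number of tentacles in $E_g$. We claim that if $\sigma$ is a support of $g$, then $|\sigma|\le t_g$, and $[g,\sigma,x,y]$ has a derivation with a tight parse tree whenever
$$y-x\ge t_g-|\sigma|.$$
We use induction over the gates in topological order and, for each gate, over decreasing $|\sigma|$.

Clauses 1 and 2 are immediate. For clause 3, we have $t_g=t_h+t_{h'}$, so
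$$t_g-|\sigma\cup\sigma'|\ge(t_h-|\sigma|)+(t_{h'}-|\sigma'|)\ge0,$$
and the interval can be divided between the operands. For clause 4, a strictly larger support exists, so $|\sigma|<t_g$ and $y>x$. Take a petal $\tau\subseteq W_y$. Then $y-1-x\ge t_g-|\sigma\cup\tau|$, so we can apply a rule of the last kind and use the induction hypothesis. This proves the claim.

Since $t_{\mathrm{output}}\le n$, the claim and Proposition 12 give a complete derivation with a tight parse tree. Under the assignment $\kappa\circ\nu$, its term is $E$. By symmetry, $M_G$ is at least every essential term, so $M_G\ge M_\mu$ over $[m]$.

Finally, let $F$ be tables over any finite domain. An optimal assignment for $M_\mu(F)$ uses at most $n\le m$ values, so it factors through some $\chi:[m]\to\Omega$. Then
$$M_\mu(F)\le M_\mu(F^\chi)\le M_G(F^\chi)\le M_G(F).$$
This proves Theorem 11. ∎

## 5 The Exponent of Inference

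Let $\mu_2,\mu_3,\dots$ be nonempty models, where $\mu_n$ has at most $n$ labels and its graphs have size at most $n$.

**Corollary 13.** *For real $e\ge1$, consider these statements:*

1. *For all $n$ and $m$, inference in $\mu_n$ over $[m]$ has an acyclic program with $n^{O(1)}m^e$ gates.*
2. *Each $\mu_n$ has an equivalent nonrecursive binary FGG with $n^{O(1)}$ rules and at most $\lfloor e\rfloor$ nodes per rule.*

*They are equivalent for the max–product. They are equivalent for the sum–product of headed models satisfying (a), with a common $\Delta$, or (b). They are equivalent for the sum–product of all headed models if both statements are required for every $0<\varepsilon\le\frac12$, with graph weights allowed to change by a factor of $1\pm\varepsilon$, and with $(n/\varepsilon)^{O(1)}$ in place of $n^{O(1)}$.*

*Proof.* FGG inference gives (2) ⇒ (1). For the converse, let $k=\lfloor e\rfloor-1$, so that $k+2>e$. For a large enough constant $b$, the program at $m=n^b$ is $k$-small with $\varepsilon=\frac12$. Apply Theorem 7 or 11. In the last case, take $m=\lceil n/\varepsilon\rceil^b$ and use accuracy $\varepsilon/3$ both for the program and in Theorem 7. ∎

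For instance, a dynamic program with cost $\mathrm{poly}(n)\,m^{3.9}$ implies a FGG with cost $\mathrm{poly}(n)\,m^3$.

For a single graph, the optimal exponent is its treewidth plus one. For sets of graphs, the width of the grammar is a different quantity, and it is the one that governs the cost.

**Example 14.** Fix $k\ge2$. For $w\in\{0,1\}^*$, let $H_w$ consist of $k$ disjoint chains. Chain $j$ has a unary edge $\mathrm{start}_j$ on its first node, a unary edge $\mathrm{stop}_j$ on its last, and binary *transition* edges labeled $(j,w_1),(j,w_2),\dots$ in order. Give every $H_w$ weight 1. When the tables describe $k$ probabilistic automata, the sum–product is the probability that all of them emit the same string (cf. Lyngsø et al., 1999).

This model is headed, and its graphs have treewidth at most 1. A linearly recursive FGG of width $k$ generates it, by keeping the $k$ current endpoints external and extending the chains one at a time. So it has a program with $O(m^{k+1})$ gates.

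**Theorem 15.** *For large $m$, every program computing the sum–product of Example 14 over $[m]$, cyclic or not, has at least $m^{k+1}/(\log m)^{O(1)}$ gates.*

*Proof.* See Appendix B. ∎

## 6 Conclusion

FGGs were proposed as a common generalization of several tractable formalisms. In the settings of Corollary 13, they capture everything that dynamic programming can do, with the same exponent in the domain size. A search for a better exponent therefore loses nothing by considering only grammars.

Two limitations remain. We have not shown that $\varepsilon$ can be removed from Theorem 7 for tied models that are disconnected or have unbounded degree. Also, our grammars grow polynomially with the size bound $n$, and we have not determined when one recursive grammar attains the optimal width for all $n$.

## Broader Impact

These results are theoretical. They may help designers of inference systems decide which optimizations are worth pursuing, and we foresee no direct harm from them.

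## A Proof of Theorem 7(a)

We use a spanning-tree certificate of the kind familiar from proof labeling schemes (Korman et al., 2010), weighted so that the certificates of each graph have total weight one.

An *address* is a pair $(\delta,I)$, where $0\le\delta<n$ and $I$ is a nonempty interval of $[n]$. There are at most $n^3$ addresses, so we can identify them with the elements of a narrow set $W$. A *link* is an edge together with an ordered pair of its positions. It leads from the node at the first position to the node at the second.

A *certificate* of a graph gives each node an address and marks some links, subject to these conditions:

1. Each node has at most $\Delta$ tentacles, exactly one of which is a head.
2. Exactly one node, the *root*, has $\delta=0$. Its interval is $[1,j]$ for some $j$.
3. Along every link, $\delta$ changes by at most one. A link is *rising* if $\delta$ decreases.
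4. Every marked link is rising, and exactly one marked link leaves each node other than the root.
5. If a node has interval $[x,y]$, the intervals of the sources of the marked links entering it, counted with multiplicity, partition $[x+1,y]$.

Let $r_v$ be the number of rising links leaving $v$, with $r_v=1$ at the root. Let $c_v$ be the number of marked links entering $v$. The *weight* of the certificate is
$$\frac1j\prod_v\frac1{r_v\,c_v!}.$$

By conditions 2 and 4, the marked links form a spanning tree in which $\delta$ is the depth. By condition 3, $\delta$ is also the distance from the root in the graph. By condition 5, the left endpoints of the intervals number the nodes in a preorder of the tree. So $j$ is the number of nodes, and **distinct nodes have distinct addresses**.

Conversely, let $H$ be a graph of $\mu_{\le n}$. Its certificates correspond one-to-one to the following choices: a root, which determines $\delta$; one rising link out of every other node; and an ordering of the children of every node. The weight of a certificate is its probability when these choices are made uniformly. So **the certificates of $H$ have total weight 1**.

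We now refine $G_W$ to check that the valuation is part of a certificate. Each leaf rule chooses marks for the links of its edge. Each nonterminal records, for each of its at most $d$ endpoints, the multiset of at most $\Delta$ tentacles attached to that endpoint within its subderivation. A tentacle is recorded by its position and by the label, values and marks of its edge. The nonterminal also records whether zero or one root is internal to the subderivation. Products add these records.

When a node is internal to a rule, its record is complete. The rule checks the conditions at that node and multiplies its own weight by $1/(r_vc_v!)$. For a root, it also multiplies by $1/j$ and increments the root count. Start rules require a final count of one. For fixed $k$ and $\Delta$ there are $n^{O(1)}$ possible records, so the grammar has $s\,n^{O(1)}\le m^{k+2}$ rules. Its width is unchanged.

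The derivations are now the parse trees of $G_W$ together with markings that complete their valuations to certificates. In each derived graph, the nodes have distinct values and one head each, so the parse tree is simple. Apply Proposition 9, letting $f$ be the total weight of the certificates with the given addresses, or zero if some value is outside $W$. The grammar gives each graph $H$ of size at most $n$ the weight
$$\mu(H)\sum_{\xi\text{ injective}}f(\xi(H))=\mu(H),$$
and it generates no larger graph. ∎

## B Proof of Theorem 15

Let $\ell=\lceil6(k+2)\log m\rceil$ and $n=k(3\ell+4)$, which is the size of $H_w$ when $|w|=\ell$. Take $\varepsilon=\frac12$, so that $\Lambda=(\log m)^{O(1)}$. Suppose that a program has at most $m^{k+1}/\Lambda$ gates. For large $m$ it is $(k-1)$-small. Theorem 7 then gives a binary FGG $G$ with $|G|\le m^{k+1}$ and at most $k$ nodes per rule, generating exactly the $H_w$ with $|w|\le\ell$. We show that this is impossible, by a counting argument like those used for context-free grammars (Filmus, 2011).

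Fix a derivation of each $H_w$ with $|w|=\ell$. A subderivation *splits* a position $i\in[\ell]$ if it generates some, but not all, of the $k$ transition edges at that position.

**Some subderivation splits at least $\ell/6$ positions.** Since $G$ is binary, some subderivation generates a set $A$ containing between one third and two thirds of the transition edges. Suppose that it splits fewer than $\ell/6$ positions. Then more than $\ell/6$ positions lie wholly inside $A$, and more than $\ell/6$ lie wholly outside.

Descend to the lowest subderivation with the same set $A$. Its top rule divides $A$ into nonempty parts $A_1$ and $A_2$. Color each transition edge according to whether it lies in $A_1$, in $A_2$, or outside $A$. A node between two edges of different colors must be a node of this rule.

Each of the $k$ chains has such a node, because it has edges both inside and outside $A$. The rule has at most $k$ nodes, so each chain changes color exactly once. Within each chain, then, the edges of $A$ lie all in $A_1$ or all in $A_2$. Both cases occur. So the subderivation for $A_1$ splits every position that lies wholly inside $A$, which proves the claim.

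**Counting.** For each $w$, choose a subderivation splitting at least $\ell/6$ positions. Its *description* consists of:

- its nonterminal;
- the chain and position of each of its external nodes, in order;
- the locations of all the edges it generates, without their labels.

The external nodes cut the chains into at most $2k$ segments, each wholly inside or wholly outside the subderivation. So there are at most $|G|\,(k(\ell+1))^k\,4^k$ descriptions.

If $w$ and $w'$ have the same description, substitute the subderivation for $w'$ into the derivation for $w$. The result consists of $k$ chains, labeled according to $w'$ inside the subderivation and according to $w$ outside it. It is generated by $G$, so all its chains spell the same string. Hence $w$ and $w'$ agree at every split position.

At most $2^{5\ell/6}$ strings therefore share a description, and
$$|G|\ge\frac{2^{\ell/6}}{(4k(\ell+1))^k}\ge\frac{m^{k+2}}{(\log m)^{O(1)}}.$$
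For large $m$, this contradicts $|G|\le m^{k+1}$. ∎
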